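# Sharp Runtime Bounds for the (1+1) EA on Dynamic and Noisy OneMax Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze the (1+1) EA on OneMax when a random bit mask moves the optimum in each iteration. For masks with at most $c\ln(n)/n$ ones in expectation, Dang-Nhu et al. (GECCO 2018) bounded the expected runtime by $O(n^{1+3.77c})$. We improve this to $(1+o(1))n^{1+ec}/(c\ln n)$ and show that both classic dynamics attain this value.

For unbiased (permutation-invariant) masks, we determine the expected runtime up to a factor $1+o(1)$ when $o(n^{-1/2})$ bits flip in expectation, and up to a polylogarithmic factor whenever it is polynomial. For such masks $m$, it is polynomial if and only if $E[\ln(1+\|m\|_1)]=O(\log(n)/n)$. This criterion extends to all linear functions with positive weights. We also determine the expected runtime on OneMax up to a factor $1+o(1)$ under unbiased prior noise of rate $o(n^{-1/2})$, and under additive posterior noise with inversion probability $o(n^{-1/2})$.

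## CCS CONCEPTS

• **Theory of computation → Theory of randomized search heuristics**

## KEYWORDS

Runtime analysis; drift analysis; moving optimum; noise

## 1 INTRODUCTION

Evolutionary algorithms (EAs) are often applied to objectives that change over time or cannot be evaluated exactly. The basic test case for a theory of their robustness is the (1+1) EA on OneMax. For the classic models of change and noise, it has long been known which disturbance rates permit a polynomial runtime [4–6]. To our knowledge, the degree of this polynomial has not been determined, and the known upper bounds differ even between very similar models.

The difficulty lies near the optimum, where the disturbances outweigh the progress of the algorithm. Dang-Nhu, Dardinier, Doerr, Izacard and Nogneng [2] cross this region by waiting for a period without any disturbance. Their argument is very general, but we show that it loses a polynomial factor.

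We instead view the wrong bits as customers in a queue with infinitely many servers. Disturbances bring customers in batches, and each customer leaves at rate $1/(en)$. The expected time until this queue is empty serves as our potential function. Its concavity gives an upper bound for processes with multiplicative drift and random setbacks. A truncated version gives matching lower bounds when the disturbances are unbiased and not too strong.

The analysis also identifies the right measure of damage. A disturbance of $j$ bits counts with the harmonic number $H_j=\sum_{i=1}^j 1/i$, since the algorithm repairs the $j$ bits in parallel.

*Organization of the paper:* Section 2 develops the method for dynamic optimization and Section 3 applies it to noise. Both sections first compare the results with earlier work and then give the proofs.

## 2 DYNAMIC OPTIMIZATION

We use the model of [2]. After each iteration, the optimum $z$ becomes $z\oplus m$, where the mask $m$ is drawn independently from a distribution $D$ on $\{0,1\}^n$. Write $p_D=\Pr[m\ne0]$ and $E_D=E[\|m\|_1]$. We call $D$ *unbiased* if it is invariant under permutations of the bit positions.

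### 2.1 Previous Work and Our Results

**2.1.1 Previous Works.** Droste introduced the *1-bit dynamics* [4], which flips one random bit with some probability, and the *bitwise dynamics* [5], which flips all bits independently at a common rate. In both, the expected runtime is polynomial exactly if $E_D=O(\log(n)/n)$.

Let $E_D\le c\ln(n)/n$ for a constant $c>0$. As reported in [2], Droste's upper bounds are $n^{1+ec+o(1)}$ for the 1-bit dynamics and $n^{1+4ec+o(1)}$ for the bitwise dynamics. Kötzing, Lissovoi and Witt [12] obtained roughly $n^{2+1.76ec}$ for the latter. They rescale the distance so that the drift points towards the optimum, an idea we also use.

The main theorem of [2] holds for all $D$ and all $t\in\mathbb N$. It states that

$$E[T]\le en(\ln n+1)+\frac{t+enE_D}{(1-p_D)^t\left(1-(1-\frac1{en})^t\right)^{\lceil enE_D\rceil}}.\tag{1}$$

For $E_D\le c\ln(n)/n$ this gives $O(n^{1+2\ln(2)ec})$. We know of no later improvement. Recent work on dynamic linear functions [10] concerns changing weights with a fixed optimum.

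**2.1.2 Our Results.** Our bounds are governed by the parameter

$$\Lambda_D=en\,E\big[H_{\|m\|_1}\big],\qquad H_0=0.$$

For OneMax and unbiased $D$ with $E_D\Lambda_D=o(1)$, Theorem 11 gives $E[T]$ up to a factor $1+o(1)$ as an explicit integral. If also $E_D=O(p_D)$, the result reads

$$E[T]=(1+o(1))\,en\left(\ln n+\frac{e^{\Lambda_D}}{1+enp_D}\right).$$

For every unbiased $D$ with $\Lambda_D=O(\log n)$, the expected runtime on OneMax is $ne^{\Lambda_D}$ up to a polylogarithmic factor.

For every $D$ with $E_D\le c\ln(n)/n$, unbiased or not, Corollary 12 gives

$$E[T]\le(1+o(1))\frac{n^{1+ec}}{c\ln n},$$

with equality for both of Droste's dynamics. Hence neither the exponent nor the leading constant can be improved.

Finally, for unbiased $D$ and any linear function with positive weights, the expected runtime is polynomial if and only if $\Lambda_D=O(\log n)$ (Theorem 13). We determine the degree only for OneMax, and we prove no lower bounds for biased masks.

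### 2.2 Runtime Analysis for Dynamic OneMax and Linear Functions

**2.2.1 Precise Description of the Model.** Let $n\ge2$ and $f(x)=\sum_i w_ix_i$ with all $w_i>0$. This is what we mean by a *linear function*. OneMax is the case $w_1=\dots=w_n=1$. As in [2, 4], we keep $f$ fixed and apply the masks to the search point, which gives an equivalent process.

The point $x_0$ is uniformly random. Iteration $t$ has two steps.

1. *Selection step.* Create an offspring of $x_t$ by flipping each bit independently with probability $1/n$. Let $x_t'$ be the offspring if its fitness is at least $f(x_t)$, and $x_t'=x_t$ otherwise.
2. *Dynamic step.* Sample $m$ from $D$ and set $x_{t+1}=x_t'\oplus m$.

The *level* $|x|_0$ of $x$ is its number of zeros. As in [2], the runtime is $T=\inf\{t:|x_t|_0=0\}$. Both $f$ and $D$ may depend on $n$. Put $\mu_0=1/(en)$. On level $k$, mutation flips one zero and nothing else with probability at least $k\mu_0$.

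We use additive drift [11] in the following form. Let $(Z_t)$ be a bounded nonnegative adapted process, $T$ a stopping time, and $\beta>0$. If the conditional expected increment before time $T$ is always at most $-\beta$, then $E[T]\le E[Z_0]/\beta$. If it is always at most $\beta$, and $Z_T=z$ whenever $T<\infty$, then $E[T]\ge(z-E[Z_0])/\beta$.

**2.2.2 The Potential Function.** Let $J$ be a bounded random variable in $\mathbb N_0$, let $q_j=\Pr[J\ge j]$, and let $\mu>0$. For $u\in[0,1]$ and $k\ge1$ define

$$\Psi(u)=\sum_{j\ge1}q_j\frac{1-u^j}{j},\qquad W(u)=e^{\Psi(u)/\mu},\qquad d_k=\frac1\mu\int_0^1u^{k-1}W(u)\,du.$$

Note that $\Psi(0)=E[H_J]$. Given a cutoff $K\in\mathbb N$, put

$$g(k)=\sum_{i=1}^kd_i,\qquad b_k=\mu kd_k,\qquad h(k)=g(K)-g(\min\{k,K\}).$$

The $d_k$ are positive and decreasing. Thus $g$ is increasing and concave on $\mathbb N_0$, and $h$ is nonincreasing and convex.

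Integrals of this type are known from the first-passage theory of branching processes with immigration [8, 16], which includes the queue from the introduction. We verify directly the properties we need.

**Lemma 1.** *For all $k\ge1$ the following hold.*

1. *$b_k=1+\sum_jq_jd_{k+j}=1+E[g(k+J)-g(k)]$. In particular, $b_k\ge b_{k+1}\ge1$.*
2. *$kd_k\le(k+1+q_1/\mu)\,d_{k+1}$.*
3. *$E[h(k)-h(k+J)]\ge b_k-b_K$ if $k\le K$.*
4. *$\max\{H_k/\mu,\ W(0)/(\mu+q_1)\}\le g(k)\le H_kW(0)/\mu$.*

*Proof.* We have $W(1)=1$ and $W'(u)=-\mu^{-1}\sum_jq_ju^{j-1}W(u)$. Integrating $b_k=\int_0^1ku^{k-1}W(u)\,du$ by parts gives the first claim.

Since the $q_j$ are nonincreasing,
$$b_k=1+q_1d_{k+1}+\sum_{j\ge1}q_{j+1}d_{k+1+j}\le q_1d_{k+1}+b_{k+1},$$
which is the second claim. Likewise, the expectation in the third claim is
$$\sum_{j\le K-k}q_jd_{k+j}=b_k-1-\sum_{i\ge1}q_{K-k+i}d_{K+i}\ge b_k-b_K.$$

Finally, $\Psi(0)-\Psi(u)=\sum_jq_ju^j/j$ lies between $q_1u$ and $-q_1\ln(1-u)$. Hence
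$$W(0)(1-u)^{q_1/\mu}\le W(u)\le W(0)e^{-q_1u/\mu}.\tag{2}$$
This gives $d_1\ge W(0)/(\mu+q_1)$. The other two bounds follow from $1\le W(u)\le W(0)$. ∎

For $J\le n$, let $\lambda=enq_1$ and $\Lambda=enE[H_J]$. Then
$$E[J]\le\lambda\le\Lambda\le enE[J].\tag{3}$$
Let $B$ be the value of $g(n)$ for $\mu=\mu_0$, that is,
$$B=en\int_0^1\frac{1-u^n}{1-u}\,e^{en\Psi(u)}\,du.$$
Unless stated otherwise, $J=\|m\|_1$ in this section. Then $\Lambda=\Lambda_D$, and we write $B_D$ for $B$.

**Lemma 2.** *If $J\le n$ and $E[J]=O(q_1)$, then $B=(1+o(1))\,en\left(\ln n+e^\Lambda/(1+\lambda)\right)$.*

*Proof.* Take $\mu=\mu_0$. Then $B=en(H_n+I)$ with $I=\int_0^1\frac{1-u^n}{1-u}(W(u)-1)\,du$. Since $W-1\le W\ln W$ and $\Psi(u)\le E[J](1-u)$, the integrand is $O(\lambda W(u))$.

By passing to subsequences, it suffices to treat $\lambda=O(1)$ and $\lambda\to\infty$. In the first case, $\Lambda=O(1)$ and $I=O(1)$. In the second case, (2) gives $I\ge e^\Lambda/(1+\lambda)-1$. Splitting the integral at $1/2$ and using (2) again,
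$$I\le e^\Lambda\int_0^{1/2}(1+2u)e^{-\lambda u}du+O(\lambda e^{\Lambda-\lambda/2})\le(1+o(1))\frac{e^\Lambda}{\lambda}.\qquad∎$$

The next lemma lets us truncate the potential and perturb $\mu$.

**Lemma 3.** *Let $J\le n$ and $E[J]\Lambda=o(1)$. There is $\varepsilon=o(1)$ with $\varepsilon n\to\infty$ and $E[J]=o(\varepsilon)$ such that the following holds. For $K=\lfloor\varepsilon n/2\rfloor$ and any $\mu=(1\pm O(\varepsilon))\mu_0$, we have $b_K=1+o(1)$, and both $g(K)$ and $g(n)$ are $(1+o(1))B$.*

*Proof.* By (3), $E[J]=o(1)$ and $\Lambda=o(\sqrt n)$. Put
$$\theta=\max\left\{\sqrt{E[J](1+\Lambda)},\ 1/\ln n\right\},\qquad\varepsilon=\theta/(1+\Lambda).$$
Then $\theta=o(1)$, $\varepsilon n\to\infty$ and $E[J]\le\theta\varepsilon$.

As $\varepsilon\Lambda=o(1)$, replacing $\mu_0$ by $\mu$ changes $W$ uniformly by a factor $1+o(1)$. So $g(n)=(1+o(1))B$. Lemma 1(1) gives $b_K\le1+b_KE[J]/(\mu K)$, hence $b_K=1+o(1)$. Therefore
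$$g(n)-g(K)\le\frac{b_K}\mu\ln\frac nK=O\big(n\ln\ln n+n\ln(1+\Lambda)\big).$$
This is $o(B)$, because $B\ge en\max\{\ln n,\ e^\Lambda/(1+\Lambda)\}$ by Lemma 1(4). ∎

**2.2.3 Upper Bound on the Expected Hitting Time.** We first extend multiplicative drift [3] to processes with setbacks.

**Theorem 4.** *Let $X_0,X_0',X_1,X_1',\dots$ be a bounded process in $\mathbb N_0$, and let $J$ satisfy $q_1<1$. Suppose there is $\delta>0$ such that, conditional on the past of the respective step, $X_t'$ has expectation at most $(1-\delta)X_t$ and $X_{t+1}-X_t'$ is stochastically dominated by $J$. Then the expected first time with $X_t=0$ is at most $E[g(X_0)]$, where $\mu=(1-q_1)\delta$.*

*Proof.* Condition on the past, with $X_t=k\ge1$. The function $\gamma(l)=E[g(l+J)]$ is concave. Thus $\gamma(l)\le\gamma(k)+\beta(l-k)$ for all $l\in\mathbb N_0$, where
$$\beta=\gamma(k)-\gamma(k-1)=E[d_{k+J}]\ge(1-q_1)d_k.$$
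By Lemma 1(1),
$$E[g(X_{t+1})]\le E[\gamma(X_t')]\le\gamma(k)-\beta\delta k\le\gamma(k)-b_k=g(k)-1.$$
Additive drift completes the proof. ∎

**Theorem 5.** *Let $D$ be any distribution with $p_D<1$. On OneMax,*
$$E[T]\le\frac{B_D}{1-p_D}\exp\left(\frac{p_D\Lambda_D}{1-p_D}\right).$$
*On every linear function,*
$$E[T]\le\frac{12enH_{3n}}{1-p_D}\exp\left(\frac{36\Lambda_D}{1-p_D}\right).$$

*Proof.* For OneMax, apply Theorem 4 to the level with $\delta=\mu_0$. Replacing $\mu_0$ by $(1-p_D)\mu_0$ multiplies $W$ by at most $\exp(p_D\Lambda_D/(1-p_D))$.

For linear functions we use a potential with two weights, following [3, 7]. Assume $w_1\le\dots\le w_n$. Call the first $\lceil n/2\rceil$ positions *light* and give them value 2. The others are *heavy* and have value 3. Let $\varphi(x)$ be the total value of the zeros of $x$.

Condition on the set $A$ of zeros flipped by mutation. If $A=\emptyset$, the selection step changes nothing. Otherwise, with probability $P\ge1/e$ no one-bit flips, and the offspring is then accepted. There are two cases.

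- *$A$ has value at least 3.* Undoing the flip of a one-bit preserves acceptance. So, given acceptance, each one-bit flips with probability at most $1/n$. The expected decrease of $\varphi$ is therefore at least $P(3-5/2)=P/2$.
- *$A$ is a single light position.* An accepted offspring that flips a heavy one-bit flips no other one-bit. A given set of $i$ one-bits is the set of flipped one-bits with probability $P(n-1)^{-i}$, and there are at most $(n-1)/2$ light one-bits. The expected decrease is thus at least
$$P\Big(2-1-2\sum_{i\ge2}\frac{i-1}{2^i\,i!}\Big)=P(\sqrt e-1)\ge P/2.$$

Since $\Pr[A\neq\emptyset]\ge|x|_0/(2n)\ge\varphi(x)/(6n)$, we may take $\delta=1/(12en)$. The dynamic step raises $\varphi$ by at most $3\|m\|_1$. Apply Theorem 4 with $J=3\|m\|_1$, then Lemma 1(4) and $H_{3j}\le3H_j$. ∎

**2.2.4 Lower Bound on the Expected Hitting Time.** A mask with nearly $n$ ones maps points near the complement of the optimum to points near the optimum. As in unbiased black-box complexity [13], we therefore consider the *folded level* $\langle y\rangle=\min\{y,n-y\}$ of a level $y$. The following standard counting bound applies both to mutation and to unbiased dynamics.

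**Lemma 6.** *An unbiased mask moves a point from level $y$ to level $l$ with probability at most $\binom nl/\binom ny$.*

*Proof.* This probability is the same for all $x$ on level $y$. Summing it over these $x$ gives $\sum_{|x'|_0=l}\sum_{|x|_0=y}\Pr[m=x\oplus x']\le\binom nl$. ∎

In the next two statements we assume that $J\le n$ and
$$\varepsilon=o(1),\qquad1\le K\le\varepsilon n,\qquad q_1\le\varepsilon,\qquad\Lambda\le n,\qquad\mu\ge\mu_0.\tag{4}$$
The constants hidden in $O(\cdot)$ there are absolute.

Call a mutation *huge* if it flips at least $n/2$ bits. This has probability at most $1/\lceil n/2\rceil!$. Since $g(K)\le enH_ne^n$, huge mutations contribute $o(1/n)=o(\varepsilon b_K)$ to the drift of any potential with values in $[0,g(K)]$.

**Lemma 7.** *Assume (4). Let an unbiased mask move a point from level $y$ to level $y^*$. Put $k=\langle y\rangle$ and $G=\max\{0,\,h(\langle y^*\rangle)-h(k)\}$.*

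1. *If $1\le k\le K$, then $E[G]=O(b_k)$ and $E[G]=O(\varepsilon d_{k+1})$. If $k=0$, then $G=0$.*
2. *If $k>K$, then $E[G]=O(\varepsilon b_K)$.*
3. *If the mask is that of mutation and $1\le y\le K$, then $E[G]\le(\mu_0/\mu+O(\varepsilon))b_k$.*

*Proof.* Let $1\le i\le k\le K$. By Lemma 6, the event $\langle y^*\rangle=k-i$ has probability at most
$$2\binom n{k-i}\Big/\binom nk\le2(2/n)^i\,k(k-1)\cdots(k-i+1).$$
On this event, $G\le i\,d_{k-i+1}$. Lemma 1(2) and (4) give $ld_l\le4\varepsilon n\,d_{l+1}$ for $1\le l<K$. Applying this $i-1$ times, the event contributes at most
$$4i(8\varepsilon)^{i-1}\,kd_k/n\tag{5}$$
to $E[G]$. Moreover, $kd_k/n\le eb_k$, and $kd_k/n\le5\varepsilon d_{k+1}$ by Lemma 1(2). Summing over $i$ proves the first claim.

For $k>K$ we have $\binom nk\ge\frac{n-K}{K+1}\binom nK$. So $E[G]$ is at most $\frac{K+1}{n-K}$ times the bound just obtained for $k=K$. This proves the second claim.

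In the third claim, the terms (5) with $i\ge2$ sum to $O(\varepsilon b_k)$. The event $\langle y^*\rangle=k-1$ requires flipping one zero and nothing else, flipping at least two zeros, or a huge mutation. Its probability is at most
$$\tfrac kn(1-\tfrac1n)^{n-1}+\tbinom k2n^{-2}+1/\lceil n/2\rceil!\le(1+O(\varepsilon))k\mu_0.$$
On this event, $G=d_k=b_k/(\mu k)$. ∎

**Theorem 8.** *There is an absolute constant $C>0$ with the following property. Let $f$ be linear, $D$ unbiased and $\mu=(1+C\varepsilon)\mu_0$. If (4) holds and $E_DK\le\varepsilon n$, then*
$$E[T]\ge(1-o(1))\,g(K)/b_K.$$

*Proof.* Put $\eta=20\varepsilon$ and
$$U(y)=h(y)+\eta\,h(n-y).$$
Note that $U(y)\le h(\langle y\rangle)$. Call a level $y$ *near* if $1\le y\le K$, *middle* if $K<y\le n-K$, and *far* if $y>n-K$. We show that one iteration raises $U$ by at most $b_K$ in expectation.

*The dynamic step.* Let $\tau(y)$ be the expected change of $U$ in a dynamic step from level $y$. Conditioned on being nonzero, the mask is still unbiased. So the bounds of Lemma 7 hold with an additional factor $p_D\le\varepsilon$.

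Let $y=k$ be near. Then
$$U(y^*)-U(k)\le G-(1-\eta)\max\{0,h(k)-h(y^*)\}.$$
This is clear if $y^*$ is not far, since then $U(y^*)=h(y^*)$. For far $y^*$ it follows from $h(y^*)=0$ and $U(y^*)\le\eta(h(k)+G)$.

Let $Z$ be the number of zeros flipped by the mask. Then $y^*=k+J-2Z$ and $E[Z\mid J]=Jk/n$. For $J\ge1$, convexity of $h$ gives
$$\max\{0,h(k)-h(y^*)\}\ge(1-2Z/J)\,(h(k)-h(k+J)).$$
By Lemmas 1(3) and 7(1), we get $\tau(k)\le O(\varepsilon b_k)-(1-\eta)(1-2\varepsilon)(b_k-b_K)$. Writing $b_k=(b_k-b_K)+b_K$, this becomes
$$\tau(k)\le-(1-O(\varepsilon))(b_k-b_K)+O(\varepsilon b_K).\tag{6}$$

On middle levels $U(y^*)-U(y)\le G$, and $U$ is maximal on level 0. Together with (6),
$$\tau(y)\le O(\varepsilon b_K)\quad\text{for all }y\le n-K.\tag{7}$$

Let $y=n-k$ be far. Reaching a level below $K$ requires $J\ge n/2$, so $U(y^*)-U(y)\le G+h(k)\mathbf 1_{J\ge n/2}$. We have $h(k)\le Kd_{k+1}$, $\Pr[J\ge n/2]\le2E_D/n$ and $E[G]=O(\varepsilon^2d_{k+1})$. Hence, for large $n$,
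$$\tau(n-k)\le3\varepsilon d_{k+1}\le U(n-k).\tag{8}$$

*A whole iteration.* Let the selection step lead from level $y\ge1$ to level $y'$. The drift of the iteration is $\Delta=E[U(y')-U(y)]+E[\tau(y')]$. From now on $G$ refers to the mutation. The contribution of huge mutations is absorbed in the error terms.

Let $y=k$ be near. Then $U(y')-U(k)\le G$. With probability at least $1-\varepsilon$ no zero flips, and then $y'=k$. Without a huge mutation, $y'$ is not far. By Lemma 7(3), (6) and (7), there is an absolute constant $C_1$, independent of $C$, such that
$$\Delta\le(\mu_0/\mu+C_1\varepsilon)b_k-(1-C_1\varepsilon)(b_k-b_K).$$
For $C=3C_1$ and large $n$, this is at most $b_K$.

Let $y$ be middle. Then $U(y)=0$ and $E[U(y')]=O(\varepsilon b_K)$. For $y<n-K$ this follows from Lemma 7(2). For $y=n-K$ it follows from Lemma 7(1), since $U(y')\le\eta G$ unless the mutation is huge. Now (7) and (8) give $\Delta\le O(\varepsilon b_K)$.

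Let $y=n-k$ be far. With probability at least $1/3$, one zero and nothing else flips, which lowers $U$ by $\eta d_{k+1}$. Any other mutation that is not huge raises $U$ by at most $\eta G$. By Lemma 7(1),
$$E[U(y')-U(y)]\le-5\varepsilon d_{k+1}+O(\varepsilon b_K).$$
If $y'=n-k'$ is far, then $d_{k'+1}\le d_{k+1}$ for $k'\ge k$, and $d_{k'+1}\le G$ for $k'<k$. So (7) and (8) give $E[\tau(y')]\le4\varepsilon d_{k+1}+O(\varepsilon b_K)$. Again $\Delta\le O(\varepsilon b_K)$.

Thus $\Delta\le b_K$ in all cases when $n$ is large. We have $U(0)=g(K)$, and the initial level is middle with probability $1-o(1)$. Additive drift gives the claim. ∎

**Corollary 9.** *Let $f$ be linear, $D$ unbiased, $\Lambda_D\le n^{1/4}$ and $s=\Lambda_D+\ln n$. Then*
$$E[T]=\Omega\left(\frac ns\exp\left(\Lambda_D\Big(1-\frac{3\ln s+1}{\ln n}\Big)\right)\right).$$

*Proof.* By (3), Theorem 8 applies with $\varepsilon=1/s$ and $K=\lfloor n/s^2\rfloor$. Put $L=\lfloor K/(2s)\rfloor$ and $S=\sum_{j>L}q_j/j$. Then $\Psi(u)\le q_1L(1-u)+S$ and $q_1L/\mu\le K/2$. Hence
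$$b_K\le Ke^{S/\mu}\int_0^1e^{-(K/2-1)(1-u)}du\le4e^{S/\mu}.$$
By Lemma 1(4), $g(K)/b_K=\Omega(n/s)\,e^{(\Psi(0)-S)/\mu}$.

Since the $q_j$ are nonincreasing, $\Psi(0)-S\ge\Psi(0)H_L/H_n$. The claim follows from $\Psi(0)/\mu\ge\Lambda_D-C$ and $H_n-H_L\le\ln(n/L)\le3\ln s+1$. ∎

For frequent changes, a coarser potential suffices.

**Lemma 10.** *If $f$ is linear, $D$ is unbiased and $np_D\to\infty$, then $E[T]\ge2^{\Omega(np_D)}$.*

*Proof.* Put $K=\lfloor np_D/1000\rfloor$, $\zeta(y)=\min\{\langle y\rangle,K\}$ and $\delta=16K/n$. Let $V(y)=2^{-\zeta(y)}$ for $y\le n/2$, and $V(y)=0.9\cdot2^{-\zeta(y)}$ otherwise. By Lemma 6, any unbiased mask applied on level $y$ satisfies
$$E\big[2^{-\zeta(y^*)}\mathbf 1_{\zeta(y^*)<\zeta(y)}\big]\le2^{-\zeta(y)}\sum_{i\ge1}2(4K/n)^i\le\delta\,2^{-\zeta(y)}.$$

Consider an iteration starting on level $y$, and put $k=\zeta(y)$. The outcomes in which at least one of the two steps lowers $\zeta$ contribute at most $(2\delta+\delta^2)2^{-k}\le2^{-k}p_D/20$ to the new expected value of $V$. All other outcomes have $V\le2^{-k}$.

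- Let $y=k<K$. By Markov's inequality, a nonzero mask preserves the level with probability at most $2k/n$. So with probability at least $p_D/2$, mutation flips no zero and the mask changes the level. Unless this lowers $\zeta$, it gives $V\le0.9\cdot2^{-k}$. The new expected value is at most $(1-p_D/20+p_D/20)2^{-k}=V(y)$.
- Let $y=n-k$ with $k<K$. The selection step raises $\zeta$ with probability at least $1/3$. The new expected value is at most $(5/6+1/20)2^{-k}\le V(y)$.
- If $k=K$, the new expected value is at most $2^{1-K}$.

The drift of $V$ is thus at most $2^{1-K}$. Since $V(0)=1$ and the initial expected value is $o(1)$, additive drift gives $E[T]\ge(1-o(1))2^{K-1}$. ∎

**2.2.5 Tight Bounds on the Expected Hitting Time.** Combining the two directions gives our main result.

**Theorem 11.** *Consider the (1+1) EA on dynamic OneMax.*

1. *If $E_D\Lambda_D=o(1)$, then $E[T]\le(1+o(1))B_D$. If moreover $D$ is unbiased, then*
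$$E[T]=(1+o(1))\,en\int_0^1\frac{1-u^n}{1-u}\exp\Big(en\sum_{j=1}^n\Pr[\|m\|_1\ge j]\,\frac{1-u^j}j\Big)du.$$
2. *If $D$ is unbiased and $\Lambda_D=O(\log n)$, then*
$$ne^{\Lambda_D}(\ln n)^{-O(1)}\le E[T]\le(e+o(1))\,ne^{\Lambda_D}\ln n.$$

*Proof.* In both parts, $p_D=o(1)$ and $p_D\Lambda_D=o(1)$ by (3). So the upper bounds follow from Theorem 5 and Lemma 1(4). The first lower bound is Theorem 8 with $\varepsilon$ and $K$ from Lemma 3. The second is Corollary 9 with $s=O(\log n)$. ∎

By (3), the first part covers all $D$ with $E_D=o(n^{-1/2})$. If $E_D=O(p_D)$, Lemma 2 evaluates the integral and gives the formula of Section 2.1.2.

**Corollary 12.** *Let $0\le r=o(\sqrt n)$. On OneMax, every $D$ with $E_D\le r/(en)$ satisfies*
$$E[T]\le(1+o(1))\,en\left(\ln n+\frac{e^r}{1+r}\right).$$
*Equality holds for the 1-bit and the bitwise dynamics with $E_D=r/(en)$. For $r=ec\ln n$ with constant $c>0$, the right side is $(1+o(1))n^{1+ec}/(c\ln n)$.*

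*Proof.* We have $en\Psi(u)\le r(1-u)$, with equality for the 1-bit dynamics of rate $r/(en)$. This dynamics therefore maximizes $B_D$, and it has $\lambda=\Lambda=r$. For the bitwise dynamics, $p_D\ge E_D-E_D^2/2$, so $\lambda$ and $\Lambda$ are both $r-o(1)$. Apply Theorem 11(1) and Lemma 2. ∎

The gain over (1) can be superpolynomial. Suppose the mask flips one random bit with probability $\ln(n)/n$, flips $\lfloor\sqrt n\rfloor$ random bits with probability $1/n$, and is zero otherwise. Then $\Lambda_D=\frac32e\ln n+O(1)$, so $E[T]=n^{1+3e/2+o(1)}$. In contrast, the denominator in (1) is at most $e^{-\ln^2(n)/4}$ for $t\ge n\ln(n)/4$, and at most $e^{-n^{1/4}}$ for smaller $t$.

**2.2.6 Necessary and Sufficient Condition for a Polynomial Expected Hitting Time.** Since $H_j=\Theta(\ln(1+j))$, the condition below is the same as $\Lambda_D=O(\log n)$.

**Theorem 13.** *Let $f$ be linear and $D$ unbiased. Then $E[T]$ is polynomially bounded if and only if*
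$$E[\ln(1+\|m\|_1)]=O(\log(n)/n).$$
*The condition is sufficient also for biased $D$.*

*Proof.* If $\Lambda_D=O(\log n)$, then $p_D=o(1)$ and Theorem 5 gives a polynomial bound. Otherwise, pass to a subsequence on which $\Lambda_D/\ln n\to\infty$. Where $\Lambda_D\le n^{1/4}$, Corollary 9 gives $E[T]\ge e^{(1/4-o(1))\Lambda_D}$. Elsewhere, $np_D\ge\Lambda_D/(eH_n)\ge n^{1/5}$ for large $n$, and Lemma 10 gives a superpolynomial bound. ∎

## 3 NOISY OPTIMIZATION

We now keep the optimum of OneMax fixed and perturb the evaluations. Setbacks arise when the algorithm accepts a worse offspring.

### 3.1 Previous Work and Our Results

**3.1.1 Previous Work.** Droste [6] showed that 1-bit prior noise permits a polynomial runtime exactly for rates $O(\log(n)/n)$. Gießen and Kötzing [9] and Qian et al. [14] treated further noise models.

Explicit exponents were given in [2], in terms of the largest probability $p_{inv}$ that a worse point appears at least as good as a better one. For $p_{inv}\le c\ln(n)/n$, and for 1-bit noise of rate $c\ln(n)/n$, the bound there is $O(n^{1+\beta c})$ with $\beta\approx2.96$. For additive noise of variance at most $c\ln(n)/n$, it is $O(n^{1+2\beta c})$. Later results on the noisy (1+1) EA include bounds for LeadingOnes that are tight up to constants in the exponent [15], and an analysis on LeadingOnes without re-evaluations [1].

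**3.1.2 Our Results.** We obtain the optimal exponent in each of the three settings of [2]. For constant $c>0$, it is $1+\kappa c$ in the worst case over $p_{inv}\le c\ln(n)/n$, where $\kappa=\sum_{j\ge1}H_j/j!\approx2.17$. It is $1+c$ for 1-bit noise of rate $c\ln(n)/n$, and also in the worst case over additive noise of variance at most $c\ln(n)/n$. All three results follow from one asymptotic formula.

**3.1.3 Noise Model.** As in [2], evaluating $x$ returns a random cost $\tilde c(x)$ whose law depends only on $x$. Parent and offspring are evaluated afresh and independently in each iteration. Thus an offspring $y$ replaces $x$ with probability
$$\alpha(x,y)=\Pr[\tilde c(y)\le\tilde c(x)].$$
We have $p_{inv}=\max\{\alpha(x,y):|y|_0>|x|_0\}$. A strictly better offspring is accepted with probability at least $1-p_{inv}$. Initialization, mutation and $T$ are as before.

### 3.2 Optimization of Noisy OneMax Functions

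**3.2.1 Tight Bounds on the Expected Hitting Time.** Below, $a_j$ approximates the probability of accepting a loss of $j$ levels near the optimum.

**Theorem 14.** *Let $a_1\ge\dots\ge a_n\ge0$ satisfy $a_1=o(n^{-1/2})$ and $p_{inv}=O(a_1)$. Put*
$$\lambda=n\sum_{j=1}^n\frac{a_j}{j!},\qquad\Lambda=n\sum_{j=1}^n\frac{a_jH_j}{j!},\qquad R=en\left(\ln n+\frac{e^\Lambda}{1+\lambda}\right).$$
*Suppose that, uniformly over $j,k\ge1$ and all $x,y$ with $|x|_0=k$ and $|y|_0=k+j$,*
$$\alpha(x,y)-a_j\le O\big(a_1(a_1+jk/n)\big).\tag{9}$$
*Then $E[T]\le(1+o(1))R$. If (9) holds with $|\alpha(x,y)-a_j|$ on the left, then $E[T]=(1+o(1))R$.*

*Proof.* Define $J\in\{0,\dots,n\}$ by $\Pr[J=j]=a_j/(e\,j!)$ for $j\ge1$. Then $\lambda$ and $\Lambda$ agree with Section 2.2.2, and $a_1/e\le q_1\le E[J]\le a_1$. So Lemma 2 gives $B=(1+o(1))R$, and Lemma 3 applies. Take $\varepsilon$ and $K$ from that lemma. Both $a_1$ and $p_{inv}$ are $o(\varepsilon)$.

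Let $1\le k\le K$ and $1\le j\le n$. The probability $\pi_j$ that mutation leads from level $k$ to level $k+j$ satisfies
$$\frac{1-j(k+j)/n}{e\,j!}\le\pi_j\le\frac1{j!}\min\left\{1,\ e^{-1+j/n}+\frac kn\right\}.$$
The lower bound counts mutations that flip exactly $j$ ones and no zero. Every other relevant mutation flips a zero and at least $j$ ones, which gives the upper bound.

By (9), an iteration therefore moves from level $k$ to level $k+j$ with probability at most
$$\Pr[J=j]+O(\varepsilon a_1j^2/j!).$$
Under the two-sided assumption, the corresponding lower estimate holds too. Such a move changes $g$ and $h$ by at most $jd_{k+1}$. So the error terms contribute $O(\varepsilon a_1d_{k+1})=O(\varepsilon b_k)$ to the drift, where we used $b_k\ge q_1d_{k+1}$.

*Upper bound.* Take $\mu=(1-C\varepsilon)\mu_0$ for a large constant $C$. On a level $1\le k\le K$, Lemma 1(1) bounds the drift of $g$ by
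$$b_k-1+O(\varepsilon b_k)-(1-p_{inv})\frac{\mu_0}\mu b_k\le-1.$$
On a level $k>K$, the expected increase of $g$ is at most $p_{inv}d_k$, because mutation flips one bit on average. The expected decrease is at least $(1-p_{inv})k\mu_0d_k$. Since $p_{inv}=o(k\mu_0)$ and $k\mu_0d_k\ge b_k\ge1$, the drift is at most $-1+o(1)$. Hence $E[T]\le(1+o(1))g(n)=(1+o(1))R$.

*Lower bound.* Take $\mu=(1+C\varepsilon)\mu_0$ for a large constant $C$. Then (4) holds. On a level $1\le k\le K$, Lemmas 7(3) and 1(3) bound the drift of $h$ by
$$(\mu_0/\mu+O(\varepsilon))b_k-(b_k-b_K)\le b_K.$$
On levels strictly between $K$ and $n-K$, the drift is $O(\varepsilon b_K)$ by Lemma 7(2). On higher levels only huge mutations change $h$. Additive drift gives $E[T]\ge(1-o(1))g(K)/b_K=(1-o(1))R$. ∎

**3.2.2 Prior Noise Model.** *Unbiased prior noise* returns $\tilde c(x)=|x\oplus m|_0$ for an unbiased random mask $m$. Its *rate* is $\Pr[m\ne0]$. This includes 1-bit noise, bitwise noise and the two-parameter model of [14].

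**Corollary 15.** *For unbiased prior noise of rate $o(n^{-1/2})$, we have $E[T]=(1+o(1))R$ with $a_j=\Pr[\|m\|_1\ge j]$. In particular, let $c>0$ be constant. For 1-bit noise of rate $c\ln(n)/n$, and for bitwise noise flipping each bit with probability $c\ln(n)/n^2$,*
$$E[T]=(1+o(1))\frac{e\,n^{1+c}}{c\ln n}.$$

*Proof.* A wrong comparison needs a nonzero mask, so $p_{inv}\le2a_1$. Let $|x|_0=k\ge1$ and $|y|_0=k+j$.

Accepting $y$ requires that noise raises the cost of $x$ by at least $j$, or lowers the cost of $y$. In the latter case, more than half of the flipped bits are zeros. Markov's inequality gives $\alpha(x,y)\le a_j+2a_1(k+j)/n$.

Conversely, suppose the mask applied to $x$ has $\ell\ge j$ ones and flips $Z$ zeros. The cost rises by less than $j$ only if $2Z\ge\ell-j+1$. This has probability at most $\frac{2\ell k}{n(\ell-j+1)}\le2jk/n$. Requiring also that $y$ is evaluated without noise, we get $\alpha(x,y)\ge(1-a_1)a_j(1-2jk/n)$.

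So the two-sided form of (9) holds. In both special cases, $\lambda$ and $\Lambda$ are $c\ln n+o(1)$. ∎

**3.2.3 Additive Posterior Noise and the Worst Case.** Here $\tilde c(x)=|x|_0+\xi$, where the law of $\xi$ does not depend on $x$. Let $\xi'$ be an independent copy of $\xi$.

**Corollary 16.** *For additive noise with $p_{inv}=o(n^{-1/2})$, we have $E[T]=(1+o(1))R$ with $a_j=\Pr[\xi-\xi'\ge j]$. If $\operatorname{Var}[\xi]\le c\ln(n)/n$ for a constant $c>0$, then $E[T]=O(n^{1+c})$, and this exponent is best possible.*

*Proof.* We have $\alpha(x,y)=a_j$ exactly and $p_{inv}=a_1$, so Theorem 14 applies. Since $\xi-\xi'$ is symmetric,
$$\sum_ja_j\le\tfrac12E[(\xi-\xi')^2]=\operatorname{Var}[\xi].$$
The variance bound thus gives $p_{inv}=o(n^{-1/2})$ and $\Lambda\le c\ln n$. A Bernoulli variable of variance $c\ln(n)/n$ has $\lambda=\Lambda=c\ln n$. ∎

**Corollary 17.** *Let $c>0$ be constant and $\kappa=\sum_{j\ge1}H_j/j!$. Every noise model with $p_{inv}\le c\ln(n)/n$ satisfies*
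$$E[T]\le(1+o(1))\frac{e}{(e-1)c}\cdot\frac{n^{1+\kappa c}}{\ln n},$$
*and some such model attains equality.*

*Proof.* Apply Theorem 14 with $a_j=c\ln(n)/n$ for all $j\le n$. Then $\lambda=(e-1)c\ln n-o(1)$ and $\Lambda=\kappa c\ln n-o(1)$. Additive noise with $\xi\in\{0,n\}$ and $\Pr[\xi=0]\Pr[\xi=n]=c\ln(n)/n$ has exactly these values $a_j$, so Corollary 16 gives equality. ∎
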